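# Ensemble sampling for linear bandits: second moments suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bound of Janz, Litvak and Szepesvári for symmetrised linear ensemble sampling, with their ensemble size, perturbation scale and confidence level. The proof needs no probability of optimism, covering argument, excursion analysis or Brownian embedding. It also gives a better bound: in dimension $d$ with horizon $T$, an ensemble of size of order $d\log T$ has regret of order at most $(d\log T)^{3/2}\sqrt T$, in place of $(d\log T)^{5/2}\sqrt T$.

## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) explores by keeping several randomly perturbed fits to the observed rewards and acting greedily on one of them in each round. Unlike Thompson sampling, it never redraws its perturbations. They influence which data are collected, and so their law given the data is hard to describe.

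Janz, Litvak and Szepesvári (2024), henceforth JLS, showed that order $d\log T$ models nevertheless suffice in linear bandits. Their analysis, like the later ones discussed in Section 2.4, follows Agrawal and Goyal (2013) and Abeille and Lazaric (2017) in bounding the probability of selecting an optimistic model.

Our contribution is a proof of their theorem from three short steps.

1. If the perturbation is symmetric and has large enough variance at the optimal action, then the mean squared regret is at most a constant times the mean squared prediction error at the action played.
2. In any fixed direction, the variance of the ensemble is very unlikely to be small. This follows from a one-step bound on its Laplace transform.
3. If the variance is small in one direction, then it is small on an ellipsoid of directions. Markov's inequality, applied to the volume of such directions, rules this out.

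The only bandit results we import are the self-normalised inequality and the elliptical potential lemma, both already needed to analyse LinUCB.

## 2 Linear ensemble sampling

This section gives the setting, the algorithm and the theorem, and then relates these to earlier work. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a positive semidefinite matrix $A$, we write $\|u\|_A=(u^\top Au)^{1/2}$, and $\succeq$ denotes the semidefinite order. For a real random variable $W$, we write $\|W\|_{L^2}=(\mathbb E W^2)^{1/2}$.

### 2.1 Problem setting: stochastic linear bandits

The action set $\mathcal X$ is a nonempty compact subset of the unit ball of $\mathbb R^d$, and the unknown parameter $\theta^\star$ lies in the same ball. In round $t$, the learner plays $X_t\in\mathcal X$ and observes $Y_t=\langle X_t,\theta^\star\rangle+Z_t$.

**Assumption 1.** Conditionally on $X_t$, the earlier actions and rewards, and the learner's random draws so far, the expectation of $e^{sZ_t}$ is at most $e^{s^2/2}$ for all $s\in\mathbb R$.

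Fix a maximiser $x^\star$ of $\langle\cdot,\theta^\star\rangle$ over $\mathcal X$. The regret after $\tau$ rounds is
$$R(\tau)=\sum_{t=1}^\tau\Delta_t,\qquad \Delta_t=\langle x^\star-X_t,\theta^\star\rangle\in[0,2].$$

### 2.2 Algorithm: linear ensemble sampling

The inputs are an ensemble size $m$, a regulariser $\lambda$ and perturbation scales $(r_t)$. The initialisations $S_0^1,\dots,S_0^m$ are uniform on the sphere of radius $\sqrt{\lambda d}$ (see Remark 2). After round $t$, the learner draws targets $U_t^1,\dots,U_t^m$ uniformly from $[-1,1]$ and sets
$$V_t=\lambda I+\sum_{i=1}^tX_iX_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i=1}^tY_iX_i,\qquad S_t^j=S_0^j+\sum_{i=1}^tU_i^jX_i .$$
To act in round $t$, it draws $(\xi_t,J_t)$ uniformly from $\{\pm1\}\times[m]$ and plays
$$X_t\in\arg\max_{x\in\mathcal X}\langle x,\theta_t\rangle,\qquad \theta_t=\hat\theta_{t-1}+r_{t-1}\xi_tV_{t-1}^{-1}S_{t-1}^{J_t},$$
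breaking ties measurably. Each draw is independent of everything that precedes it.

Let $\mathcal H_t$ be the $\sigma$-algebra generated by everything up to and including the targets of round $t$. Let $\mathcal H_t^+=\sigma(\mathcal H_t,\xi_{t+1},J_{t+1},X_{t+1})$. The conditioning in Assumption 1 is on $\mathcal H_{t-1}^+$.

### 2.3 Regret bound for linear ensemble sampling

Fix a horizon $T\ge1$ and $\delta\in(0,1]$, and put
$$\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\det V_t/\lambda^d)},\qquad N=\big(134\sqrt{1+T/\lambda}\big)^d,\qquad \gamma=2\sqrt{\log(Nm/\delta)} .$$

**Theorem 1.** *Let Assumption 1 hold, and take $r_t=7\beta_t$, $\lambda\ge5$ and $m\ge400\log(NT/\delta)$. With probability at least $1-\delta$, for all $\tau\in[T]$,*
$$R(\tau)\le500\,\gamma\,\beta_{\tau-1}\sqrt{2d\tau\log\Big(1+\frac{\tau}{\lambda d}\Big)+\frac\tau\lambda\log\frac6\delta}\,,\tag{1}$$
*and consequently*
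$$R(\tau)\le2000\,m\,\beta_{\tau-1}\sqrt{d\tau\log\Big(1+\frac{\tau}{\lambda d}\Big)} .\tag{2}$$

**Remark 1.** Under these hypotheses, Theorem 1 of JLS asserts that, for a universal constant $C$,
$$R(\tau)\le Cm^{3/2}\beta_{\tau-1}\Big(\sqrt{d\tau\log(1+\tau/(\lambda d))}+\sqrt{(\tau/\lambda)\log(\tau/(\lambda\delta))}\Big),\tag{3}$$
where we read the last logarithm as zero when it is negative. This follows at once from (2). For $\lambda=5$, polynomially small $\delta$ and the least admissible $m$, (3) is of order $(d\log T)^{5/2}\sqrt T$, while (1) is of order $(d\log T)^{3/2}\sqrt T$.

**Remark 2 (The initial radius).** JLS print the radius as $\lambda\sqrt d$. Their proof takes $V_0^{-1/2}S_0^j$ to have norm $\sqrt d$, which corresponds to the radius $\sqrt{\lambda d}$ used here. Appendix A shows that our proof also covers the printed radius at their choice $\lambda=5$, and that with the printed radius (3) is false for large $\lambda$.

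### 2.4 Comparison to related results

**Remark 3 (The original proof).** JLS combine a general regret theorem and a convex-analytic optimism lemma with two-sided singular value bounds for the normalised ensemble. These bounds require:

- a Bernstein inequality and a net at time zero;
- a drift and noise decomposition, with concentration over every time window and an analysis of excursions;
- a Lipschitz estimate and a second net.

We keep two of their ideas: to bound the least singular value from below, and to use the mean reversion of the normalised variance in a fixed direction. We use none of their lemmas.

**Remark 4 (Later analyses).** Lee and Oh (2024) shorten the reduction from regret to optimism. They also observe that only the perturbation at $x^\star$ needs to be large, as we do in Lemma 2. Their ensemble grows linearly with the number of actions.

Janz, Akhavan and Szepesvári (2026) were the first to obtain regret $\tilde O(d^{3/2}\sqrt T)$ for ensemble sampling with order $d\log T$ models. They need no symmetrisation, but use Gaussian perturbations, a Brownian embedding, an exceedance bound for Brownian motions and a net. They remark that they know of no equally sharp discrete argument, and Theorem 1 supplies one for the symmetrised algorithm. Hwang and Oh (2026) build on the Brownian method and reduce the ensemble size by occasionally redrawing the ensemble. These results concern different algorithms or parameters and do not contain Theorem 1.

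**Remark 5 (Sources of the techniques).** Averaging over directions in place of a net underlies the PAC-Bayesian bounds on least eigenvalues of Oliveira (2016) and Mourtada (2022), which concern independent samples. Our volume version resembles the analysis of universal portfolios by Blum and Kalai (1999). Lemma 5 is an exponential drift argument in the manner of Hajek (1982). Li (2024) proves a related two-sided estimate for unit-norm perturbation vectors, using a stopped martingale and the method of mixtures. Lemma 2 is in the spirit of the information ratio of Russo and Van Roy (2016). Abeille, Janz and Pike-Burke (2025) also avoid optimism, under geometric assumptions on $\mathcal X$.

## 3 Analysis of linear ensemble sampling

Section 3.1 bounds the regret of a single round. Section 3.2 deduces Theorem 1 from that bound and a lower bound on the covariance of the ensemble, which is proved in Sections 3.3 and 3.4. The hypotheses of Theorem 1 are in force throughout.

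### 3.1 One round: a regret bound for symmetric perturbations

**Lemma 2.** *Let $\theta$ be a square-integrable random vector whose law is symmetric about a point $\hat\theta$, and let $X\in\arg\max_{x\in\mathcal X}\langle x,\theta\rangle$. If*
$$|\langle x^\star,\hat\theta-\theta^\star\rangle|\le\tfrac78\,\|\langle x^\star,\theta-\hat\theta\rangle\|_{L^2},$$
*then*
$$\|\langle x^\star-X,\theta^\star\rangle\|_{L^2}\le31\,\|\langle X,\theta-\theta^\star\rangle\|_{L^2}.$$

*Proof.* Name the four inner products
$$\mu=\langle x^\star,\hat\theta-\theta^\star\rangle,\quad P=\langle x^\star,\theta-\hat\theta\rangle,\quad \Delta=\langle x^\star-X,\theta^\star\rangle,\quad B=\langle X,\theta-\theta^\star\rangle .$$
Since $x^\star$ is optimal for $\theta^\star$ and $X$ is optimal for $\theta$,
$$0\le\Delta\le B-\mu-P.\tag{4}$$
In particular, $(P-|\mu|)_+\le|B|$. Now $|P|\le|\mu|+(P-|\mu|)_++(-P-|\mu|)_+$, and by symmetry the last two terms have the same law. Hence
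$$\|P\|_{L^2}\le|\mu|+2\|B\|_{L^2}\le\tfrac78\|P\|_{L^2}+2\|B\|_{L^2}.$$
Thus $\|P\|_{L^2}\le16\|B\|_{L^2}$ and $|\mu|\le14\|B\|_{L^2}$. Taking norms in (4) finishes the proof. ∎

We will also use two standard results. The first is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), stated for our filtration.

**Lemma 3.** *Suppose that each $\eta_t$ is $\mathcal H_t^+$-measurable and that $\mathbb E[e^{s\eta_t}\mid\mathcal H_{t-1}^+]\le e^{s^2/2}$ for all $s\in\mathbb R$. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $t\ge0$,*
$$\Big\|\sum_{i=1}^t\eta_iX_i\Big\|_{V_t^{-1}}^2\le2\log(1/\alpha)+\log(\det V_t/\lambda^d).$$

The second is the elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4): for $\lambda\ge1$ and any actions in the unit ball,
$$\sum_{t=1}^\tau\|X_t\|^2_{V_{t-1}^{-1}}\le2d\log\Big(1+\frac{\tau}{\lambda d}\Big).\tag{5}$$

### 3.2 Proof of Theorem 1: regret bound for linear ensemble sampling

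Let $G_t=\frac1m\sum_{j=1}^mS_t^j(S_t^j)^\top$. Let $\mathcal E_t\in\mathcal H_t$ be the event that the following three conditions hold:
$$\text{(a)}\ \ \|\hat\theta_t-\theta^\star\|_{V_t}\le1.53\,\beta_t,\qquad \text{(b)}\ \ \max_{j\in[m]}\|S_t^j\|_{V_t^{-1}}\le\gamma,\qquad \text{(c)}\ \ G_t\succeq V_t/16 .$$
The first two follow from Lemma 3. For the third we use the next result, proved in Section 3.3.

**Proposition 4.** *With probability at least $1-\delta/6$, condition (c) holds at every time $0\le t<T$ at which (b) holds.*

*Proof of Theorem 1.*

*The good events.* We have $V_t(\hat\theta_t-\theta^\star)=\sum_{i\le t}Z_iX_i-\lambda\theta^\star$. By Lemma 3, with probability at least $1-\delta/2$, for all $t$,
$$\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta_t+\sqrt{2\log2}\le1.53\,\beta_t,$$
where we used $\beta_t\ge\sqrt5$.

The targets are centred and bounded by one, so Lemma 3 also applies to each sequence $(U_t^j)_t$. Take $\alpha=\delta/(6m)$ and note that $\|S_0^j\|_{V_t^{-1}}^2\le d$. With probability at least $1-\delta/6$, for all $j\in[m]$ and $t<T$,
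$$\|S_t^j\|^2_{V_t^{-1}}\le2d+4\log(6m/\delta)+2d\log(1+T/\lambda)\le\gamma^2,\tag{6}$$
where we used $\det V_t\le(\lambda+T)^d$ and $6e^{d/2}\le134^d$. With Proposition 4, we conclude that $\mathcal E_0,\dots,\mathcal E_{T-1}$ all hold with probability at least $1-5\delta/6$.

*One round.* Condition on $\mathcal H_{t-1}$, suppose that $\mathcal E_{t-1}$ holds, and drop the index $t-1$ from $\hat\theta,V,G,\beta$. The law of $\theta_t$ is symmetric about $\hat\theta$, and by (c),
$$\|\langle x^\star,\theta_t-\hat\theta\rangle\|_{L^2}=7\beta\|V^{-1}x^\star\|_G\ge\tfrac74\beta\|x^\star\|_{V^{-1}} .$$
By (a), $|\langle x^\star,\hat\theta-\theta^\star\rangle|\le1.53\,\beta\|x^\star\|_{V^{-1}}$. Since $1.53\le\frac78\cdot\frac74$, Lemma 2 applies. By (a) and (b), $\|\theta_t-\theta^\star\|_V\le(1.53+7\gamma)\beta\le8\gamma\beta$. As $31\cdot8\le250$, Cauchy–Schwarz gives that on $\mathcal E_{t-1}$,
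$$\mathbb E[\Delta_t^2\mid\mathcal H_{t-1}]\le(250\gamma\beta_{t-1})^2\,\mathbb E\big[\|X_t\|^2_{V_{t-1}^{-1}}\mid\mathcal H_{t-1}\big].\tag{7}$$

*Summing over rounds.* We use the usual multiplicative Chernoff argument. Put
$$a_t=\frac{\lambda\Delta_t^2\,\mathbf 1[\mathcal E_{t-1}]}{(500\gamma\beta_{t-1})^2},\qquad b_t=\lambda\|X_t\|^2_{V_{t-1}^{-1}} .$$
Both lie in $[0,1]$, because $\beta_{t-1}^2\ge\lambda$ and $V_{t-1}\succeq\lambda I$. Therefore
$$e^{a_t-b_t}\le(1+2a_t)(1-b_t/2)\le1+2a_t-b_t/2 .$$
By (7), the right side has conditional mean at most one given $\mathcal H_{t-1}$. Hence $\exp\sum_{t\le\tau}(a_t-b_t)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-\delta/6$,
$$\sum_{t\le\tau}a_t\le\sum_{t\le\tau}b_t+\log(6/\delta)\quad\text{for all }\tau .$$
Intersect this event with the good events. Since $(\beta_t)$ is nondecreasing, with probability at least $1-\delta$, for all $\tau\in[T]$,
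$$R(\tau)^2\le\tau\sum_{t\le\tau}\Delta_t^2\le\tau\,(500\gamma\beta_{\tau-1})^2\Big(\sum_{t\le\tau}\|X_t\|^2_{V_{t-1}^{-1}}+\frac{\log(6/\delta)}{\lambda}\Big).$$
Now (5) gives (1). For (2), substitute the bounds
$$\log(6/\delta)\le\gamma^2/4\le m/400+\log m\le m\qquad\text{and}\qquad 1/\lambda\le2d\log(1+\tau/(\lambda d))$$
into (1). ∎

### 3.3 Proof of Proposition 4: from one direction to all directions

We need the following bound for a fixed direction, proved in Section 3.4.

**Lemma 5.** *For every fixed $u\ne0$ and $t\ge0$,*
$$\mathbb E\exp\big(-m\|u\|_{G_t}^2/\|u\|_{V_t}^2\big)\le(t+1)e^{-m/10}.$$

*Proof of Proposition 4.* Fix $t<T$ and write $V=V_t$ and $G=G_t$. Consider the random set
$$D=\{u\ne0:\|u\|_G\le\tfrac27\|u\|_V\}.$$
By Lemma 5 and Markov's inequality, every fixed $u$ satisfies
$$\mathbb P(u\in D)\le Te^{4m/49-m/10}\le Te^{-m/60}.$$
Let $\nu$ be the uniform probability measure on the centred Euclidean ball of radius $2/\sqrt\lambda$. By Fubini's theorem,
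$$\mathbb E\,\nu(D)\le Te^{-m/60}.\tag{8}$$

Suppose that (b) holds at time $t$ and (c) fails. Then some $v$ has $\|v\|_V=1$ and $\|v\|_G\le1/4$. Every $u$ in the ellipsoid $K=\{u:\|u-v\|_{V+G}\le1/36\}$ satisfies
$$\|u\|_G\le\tfrac{10}{36}\qquad\text{and}\qquad\tfrac{35}{36}\le\|u\|_V\le2 .$$
So $K$ lies in $D$ and, since $V\succeq\lambda I$, in the support of $\nu$. Next, (b) gives $\operatorname{tr}(V^{-1}G)=\frac1m\sum_j\|S_t^j\|_{V^{-1}}^2\le\gamma^2$. Applying $1+x\le e^x$ to the eigenvalues of $V^{-1/2}GV^{-1/2}$ yields
$$\det(V+G)\le e^{\gamma^2}\det V\le e^{\gamma^2}(\lambda+T)^d .$$
Therefore
$$\nu(D)\ge\nu(K)=\frac{\lambda^{d/2}}{72^d\sqrt{\det(V+G)}}\ge\frac{e^{-\gamma^2/2}}{N}=\frac{\delta^2}{N^3m^2}.$$

By (8), Markov's inequality and a union bound, the probability that this happens for some $0\le t<T$ is at most
$$\frac{N^3T^2m^2}{\delta^2}e^{-m/60}\le\delta\,m^2e^{3m/400-m/60}=\delta\,m^2e^{-11m/1200}\le\frac\delta6 .$$
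The first inequality uses $NT/\delta\le e^{m/400}$. The last uses $m\ge400\log134>1950$, a range on which $m^2e^{-11m/1200}$ is decreasing and below $0.07$. ∎

### 3.4 Proof of Lemma 5: a fixed direction

Put $y_t^j=\langle u,S_t^j\rangle/\|u\|_{V_t}$ and $L_t=\sum_j(y_t^j)^2$. We must show that $\mathbb Ee^{-L_t}\le(t+1)e^{-m/10}$. We use induction on $t$, together with the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

*Time zero.* The $y_0^j$ are independent. Each is distributed as a coordinate $y$ of a uniform point on the sphere of radius $\sqrt d$, so $\mathbb Ey^2=1$ and $\mathbb Ey^4=3d/(d+2)\le3$. Thus
$$\mathbb Ee^{-y^2}\le\mathbb Ee^{-y^2/3}\le1-\tfrac13+\tfrac16\le e^{-1/10},$$
and $\mathbb Ee^{-L_0}\le e^{-m/10}$.

*One step.* Let $U$ be uniform on $[-1,1]$, so that $\mathbb EU^2=1/3$ and $\mathbb EU^4=1/5$. For real $a,b$ with $b^2\le1/3$, the symmetry of $U$ and the bound $\cosh x\le e^{x^2/2}$ give
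$$\begin{aligned}\mathbb Ee^{-(a+bU)^2}&=e^{-a^2}\,\mathbb E\big[\cosh(2abU)\,e^{-b^2U^2}\big]\\&\le e^{-a^2+2a^2b^2}\Big(1-\frac{b^2}3+\frac{b^4}{10}\Big)\le\exp\Big(-(1-2b^2)a^2-\frac{3b^2}{10}\Big).\end{aligned}\tag{9}$$

Take $b=\langle u,X_t\rangle/\|u\|_{V_t}$, which satisfies $b^2\le1/\lambda\le1/3$. Then
$$y_t^j=\sqrt{1-b^2}\;y_{t-1}^j+bU_t^j .$$
Given $\mathcal H_{t-1}^+$, the numbers $b$ and $y_{t-1}^j$ are fixed, while the $U_t^j$ are independent and uniform. Multiply (9) over $j$ and use $(1-2b^2)(1-b^2)\ge1-3b^2$ to get
$$\mathbb E[e^{-L_t}\mid\mathcal H_{t-1}^+]\le\exp\Big(-(1-3b^2)L_{t-1}-3b^2\,\frac m{10}\Big)\le e^{-L_{t-1}}+e^{-m/10}.$$
The last inequality holds because the exponent is a convex combination of $-L_{t-1}$ and $-m/10$. Taking expectations completes the induction. ∎

## 4 Discussion

JLS suggested that their extra factor of $m$ could be removed by controlling order statistics of the ensemble. For the symmetrised algorithm, the covariance is enough. Lemma 2 applies whether many models are slightly optimistic or a few are very optimistic, so we never have to count them.

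The proof applies unchanged to Rademacher targets, since these satisfy the hypothesis of Lemma 3 and the final bound in (9). It does rely on the random signs $\xi_t$. In particular, it neither reproves the unsymmetrised theorem of Janz, Akhavan and Szepesvári (2026) nor settles their conjecture on exceedance frequencies for non-Gaussian targets. We have not tried to optimise the constants.

## Appendix A. Proof of the claims in Remark 2: the initial radius

This appendix is not needed for Theorem 1.

*Small $\lambda$.* Our proof works for any radius between $\sqrt{\lambda d}$ and $\sqrt{6\lambda d}$. The radius enters in only two places. In Lemma 5, enlarging it decreases $\mathbb Ee^{-L_0}$. In (6), the first term becomes at most $12d$, and the conclusion survives because $6e^{3d}\le134^d$. This covers the radius $\lambda\sqrt d$ for $5\le\lambda\le6$.

*Large $\lambda$.* With the radius $\lambda\sqrt d$, no universal $C$ makes (3) true. Take $d=1$, $\mathcal X=\{\pm1\}$, $\theta^\star=1$, $Z_t=0$ and $\delta=1/2$. Let $\lambda=n^2$ and $T=n^3$, and take the least admissible $m$, which is $O(\log n)$.

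Then $|S_0^j|=n^2$. By Doob's maximal inequality, with probability at least $1-4m/(3n)$, we have $|S_t^j-S_0^j|\le n^2/2$ for all $j$ and all $t\le T$. On this event,
$$\frac{7\beta_t|S_t^j|}{V_t}\ge\frac{7n\cdot n^2/2}{n^2+n^3}>1>|\hat\theta_t| ,$$
so $X_t=\xi_t\operatorname{sign}(S_0^{J_t})$ for all $t\in[T]$. The variables $\xi_t\operatorname{sign}(S_0^{J_t})$ are independent uniform signs. Hence $R(T)\ge n^3/2$ with probability tending to one as $n\to\infty$, whereas the right side of (3) is $O(n^{5/2}\log^2n)$.
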